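\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cP}{{\mathcal P}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\def\epsilon{\varepsilon}

\title{Softmax Routing without a Loss Barrier:\\
Short Proofs of Face Selection and Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax router trained on fixed experts can drive some routing
probabilities to zero. Xu, Deng, and Zeng identified the face on which routing
concentrates, assuming that the loss falls below every suboptimal stationary
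level. Their proof uses LaSalle's principle and a classification of equilibria.
We replace both by one differential inequality for a weighted sum of
exponentiated negative logits. The argument takes a few lines and makes the
barrier assumption unnecessary: every interior initialization selects the
optimal face. Keeping track of constants gives an explicit rate. We also
reprove their recovery-time theorem, obtaining its normal-velocity
decomposition from the law of total covariance.
\end{abstract}

\noindent\textbf{Keywords:} mixture of experts, softmax routing, gradient flow,
face selection, routing recovery

\section{Introduction}

A mixture-of-experts model combines several expert outputs with weights chosen
by a learned router. Training can push some of these weights close to zero.
Xu, Deng, and Zeng \cite{xu2026} study this effect through gradient flow on the
router's logits $q$. With routing vector $p=\operatorname{Softmax}(q)$, softmax
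Jacobian $J(p)$, and loss gradient $g$ in probability space, the dynamics are
\[
 \dot q=-J(p)g,\qquad \dot p=-J(p)^2g .
\]
Two of their questions concern us here: where does routing concentrate, and how
long does a small probability take to return to a given level?

The obstacle to answering the first question is that the loss, though convex in
$p$, is not convex in $q$. The flow has equilibria on the boundary of the
simplex, including every vertex, and these can be suboptimal. The proof in
\cite{xu2026} shows that limit points are equilibria and identifies each
equilibrium with a projection onto the convex hull of a subset of the experts.
It then excludes the suboptimal ones by assuming that the loss eventually drops
below all of their levels. We show that the equilibria need not be examined at
all.

\paragraph{Main results}
Our main result is a short proof of the face-selection theorem
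\cite[Theorem~3.1]{xu2026}, with all of its conclusions and without its barrier
hypothesis (Section~\ref{sec:face}). Suppose the loss always exceeds that of
some interior routing vector $a$ by at least $\delta>0$. Convexity gives
\[
 \frac{d}{dt}\sum_i a_ie^{-q_i}\leq-\frac{\delta}{\sum_i e^{q_i}} .
\]
The sum on the left therefore stays bounded, which bounds the logits from
below. Their total is conserved, so they are also bounded from above. A positive
quantity then decreases forever at a rate bounded away from zero, which is
impossible.

We also give a self-contained proof of the recovery result
\cite[Proposition~5.1 and Theorem~5.2]{xu2026} (Section~\ref{sec:recovery}).
The two terms of its recovery coefficient are the within-group and
between-group parts of a single covariance. The gain here is more modest, since
the final integration is the same as in \cite{xu2026}. For fixed experts, our
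convergence estimate adds a recovery bound that needs no assumption along the
path.

\subsection{Related work}

\paragraph{Softmax flow with a linear objective}
Global convergence of softmax policy gradient was proved by Agarwal, Kakade,
Lee, and Mahajan \cite{agarwal2021}, with rates by Mei et al.\ \cite{mei2020}
and a continuous-time treatment of bandits by Walton \cite{walton2020}. The
closest argument to ours is that of Bengio, Metger, and Baum
\cite[Appendix~A]{bengio2026}, for an objective linear in $p$. They argue by
contradiction, use the derivative of $e^{-q_i}$ to bound the logits below, and
use the conserved sum to bound them above. Our proof has the same outline, and
we do not claim that outline as new. For a nonlinear loss the costs $g_i$ move
with $p$. The step we add is to weight the $e^{-q_i}$ by an \emph{interior}
comparison vector, so that convexity controls all logits at once. The
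quantities $e^{-q_i}$ also appear in the order-preservation argument of Varre,
Rofin, and Flammarion \cite{varre2026} and, together with the conservation law,
in Lattimore's analysis of stochastic bandits \cite{lattimore2026}.

\paragraph{Comparison potentials}
Differentiating a potential built from a comparison point and then applying
convexity is the standard method for mirror descent \cite{beck2003}. For the
single-Jacobian flow $\dot p=-J(p)g$, the potential is relative entropy; see
Chok and Vasil \cite{chok2023}. Vega et al.\ \cite{vega2026} treat mirror flows
with a state-dependent speed factor, under a lower-bound assumption on that
factor. The corresponding factor here is $1/\sum_ie^{q_i}$, and the potential
itself supplies the bound we need.

\section{Problem setup and preliminaries}
\label{sec:setup}

\subsection{The fixed-expert flow}

We follow the notation of \cite{xu2026}. Let $n\geq2$, and let
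$\Delta^{n-1}\subset\R^n$ be the probability simplex. A point of
$\Delta^{n-1}$ is \emph{interior} if all its coordinates are positive. The rows
$E_1,\ldots,E_n$ of $E\in\R^{n\times d}$ are the expert outputs, and
$y\in\R^d$ is the target. Put
\[
 \cH(p):=\tfrac12\|E^\top p-y\|^2,\qquad
 g:=\nabla\cH(p),\qquad
 J(p):=\operatorname{diag}(p)-pp^\top ,
\]
and let $\cH^\ast$ be the minimum of $\cH$ on $\Delta^{n-1}$. The fixed-expert
flow is
\begin{equation}
\label{eq:pflow}
 \dot p=-J(p)^2g .
\end{equation}
Given an interior $p(0)$, start from $q_i(0)=\log p_i(0)$ and solve
$\dot q=-J(p)g$, that is,
\begin{equation}
\label{eq:qflow}
 \dot q_i=-p_i\bigl(g_i-\langle g,p\rangle\bigr),\qquad
 p_i=\frac{e^{q_i}}{Z},\qquad Z:=\sum_ke^{q_k}.
\end{equation}
This vector field is smooth and bounded, so $q(t)$ exists for all $t\geq0$.
Since $\dot p=J(p)\dot q$, the resulting $p(t)$ is the unique solution of
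\eqref{eq:pflow} from $p(0)$.

\subsection{Three identities}

Equations \eqref{eq:pflow} and \eqref{eq:qflow} give
\begin{equation}
\label{eq:identities}
 \frac{d}{dt}\cH(p)=-\|J(p)g\|^2\leq0,\qquad
 \frac{d}{dt}\sum_iq_i=0,\qquad
 \frac{d}{dt}e^{-q_i}=\frac{g_i-\langle g,p\rangle}{Z}.
\end{equation}
These use, respectively, the symmetry of $J(p)$, the normalization
$\sum_ip_i=1$, and the equality $p_ie^{-q_i}=1/Z$.

\section{Face selection from every interior initialization}
\label{sec:face}

Let $z^\ast$ be the point of $\operatorname{conv}\{E_1,\ldots,E_n\}$ nearest to
$y$, and let $G^\ast$ be the smallest face of this polytope that contains
$z^\ast$. We allow $G^\ast$ to be the whole polytope. Set
\[
 \cP^\ast:=\{p\in\Delta^{n-1}:E^\top p=z^\ast\},\qquad
 F^\ast:=\{i:E_i\in G^\ast\},\qquad
 D_{F^\ast}(p):=\sum_{i\notin F^\ast}p_i .
\]
The nearest point is unique, so $\cP^\ast$ is exactly the set of minimizers of
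$\cH$ on the simplex.

\subsection{Convergence to the optimal face}

\begin{theorem}[Face selection without a barrier]
\label{thm:face}
Let $p(t)$ solve \eqref{eq:pflow} from any interior point. Then
$\cH(p(t))\to\cH^\ast$ as $t\to\infty$, and
\[
 \operatorname{dist}\bigl(p(t),\cP^\ast\bigr)\to0,\qquad
 E^\top p(t)\to z^\ast,\qquad
 D_{F^\ast}(p(t))\to0 .
\]
In particular, $p(t)\to p^\ast$ when $\cP^\ast=\{p^\ast\}$.
\end{theorem}

If $G^\ast$ is the whole polytope, then $D_{F^\ast}$ is an empty sum and
vanishes identically.

\begin{proof}
The loss is nonincreasing. Suppose its limit exceeds $\cH^\ast$. Interior points
are dense in the simplex, so there are an interior $a$ and a $\delta>0$ with
$\cH(p(t))\geq\cH(a)+\delta$ for all $t$. Let $V:=\sum_ia_ie^{-q_i}>0$. By
\eqref{eq:identities} and the convexity of $\cH$,
\begin{equation}
\label{eq:key}
 \dot V=\frac{\langle g,a-p\rangle}{Z}
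 \leq\frac{\cH(a)-\cH(p)}{Z}\leq-\frac{\delta}{Z}.
\end{equation}
Hence $e^{-q_i}\leq V(0)/a_i$, and every logit is bounded below. The sum of the
logits is constant, so every logit is also bounded above. Thus $Z$ is bounded,
and \eqref{eq:key} forces $V\to-\infty$, a contradiction.

It follows that every limit point of $p(t)$ lies in $\cP^\ast$. On $\cP^\ast$ we
have $E^\top p=z^\ast$. We also have $D_{F^\ast}(p)=0$ there, because a convex
combination lying in a face gives positive weight only to points of that face.
The three limits follow by compactness of the simplex.
\end{proof}

\begin{remark}[The barrier is always crossed]
Theorem~3.1 of \cite{xu2026} reaches these conclusions under the additional
hypothesis that $2\cH(p(t))<\ell_{\rm comp}$ at some finite time. Here
$\ell_{\rm comp}\in(2\cH^\ast,\infty]$ is the least square loss of a suboptimal
equilibrium. Theorem~\ref{thm:face} contains that result and shows that the
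hypothesis always holds. An interior initialization is still needed, since
$J(p)=0$ at each vertex.
\end{remark}

\subsection{Explicit bounds on the excess loss}

Running the same proof on a finite interval makes it quantitative.

\begin{corollary}[Excess loss at a finite time]
\label{cor:rate}
In the setting of Theorem~\ref{thm:face}, every interior $a$ and every $T>0$
satisfy
\begin{equation}
\label{eq:comparison}
 \cH(p(T))-\cH(a)\leq\frac{\Phi(a)}{T},\qquad
 \Phi(a):=\Bigl(\sum_i\frac{a_i}{p_i(0)}\Bigr)^{n}\prod_i\frac{p_i(0)}{a_i}.
\end{equation}
Consequently, with $m:=\min_ip_i(0)$,
\begin{equation}
\label{eq:rate}
 \cH(p(T))-\cH^\ast\leq\frac{1+\cH(p(0))-\cH^\ast}{m\,T^{1/n}} .
\end{equation}
\end{corollary}

\begin{proof}
We may assume that $\delta:=\cH(p(T))-\cH(a)$ is positive. Then \eqref{eq:key}
holds on $[0,T]$, and $V_0:=V(0)=\sum_ia_i/p_i(0)$. The conservation law and
the bounds $e^{-q_i}\leq V_0/a_i$ give
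\[
 e^{q_k}=\prod_ip_i(0)\prod_{i\neq k}e^{-q_i}\leq\frac{a_k\Phi(a)}{V_0}.
\]
Summing over $k$ yields $Z\leq\Phi(a)/V_0$. Therefore
$0<V(T)\leq V_0\bigl(1-\delta T/\Phi(a)\bigr)$, which proves
\eqref{eq:comparison}.

Put $\lambda:=1/(mT^{1/n})$. If $\lambda>1$, then \eqref{eq:rate} follows from
monotonicity of the loss. Otherwise take $a=(1-\lambda)p^\ast+\lambda p(0)$ with
$p^\ast\in\cP^\ast$. Each ratio $a_i/p_i(0)$ is at least $\lambda$, one of them
is at least $1$, and their sum is at most $1/m$. Hence
$\Phi(a)/T\leq m^{-n}\lambda^{1-n}/T=\lambda$. Convexity gives
$\cH(a)-\cH^\ast\leq\lambda(\cH(p(0))-\cH^\ast)$, and adding this to
\eqref{eq:comparison} proves \eqref{eq:rate}.
\end{proof}

\section{Recovery times near a simplex face}
\label{sec:recovery}

We now allow an arbitrary locally integrable signal $g(t)$. Let $p(t)$ be a
locally absolutely continuous interior solution of $\dot p=-J(p)^2g(t)$. Fix an
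expert $j$ with coordinate vector $e_j$, and write
\[
 p=xe_j+(1-x)w,\qquad x:=p_j,
\]
so that $w$ is a probability vector with $w_j=0$. The advantage, complementary
covariance, and recovery coefficient introduced in \cite{xu2026} are
\[
 \Delta_j:=\langle g,w\rangle-g_j,\qquad
 \Lambda_j:=\sum_kw_k^2\bigl(g_k-\langle g,w\rangle\bigr),\qquad
 \Gamma_j:=\Lambda_j+x(1+\|w\|^2)\Delta_j .
\]
In matrix form, $\Lambda_j=w^\top J(w)g$.

\subsection{Normal velocity as a total covariance}

\begin{proposition}[Normal velocity; {\cite[Proposition~5.1]{xu2026}}]
\label{prop:normal}
Almost everywhere, $\dot x=x(1-x)^2\Gamma_j$. Equivalently,
$\frac{d}{dt}\log\frac{x}{1-x}=(1-x)\Gamma_j$.
\end{proposition}

\begin{proof}
The matrix $J(p)$ is the covariance matrix of $e_k$ when $k$ is drawn from $p$.
Condition on whether $k=j$. With $v:=e_j-w$, the law of total covariance reads
\[
 J(p)=(1-x)\bigl[J(w)+x\,vv^\top\bigr].
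\]
Since $J(w)e_j=0$ and $v_j=1$, we have $J(p)e_j=x(1-x)v$. Hence
\[
 \dot x=-\bigl(J(p)e_j\bigr)^\top J(p)g
 =x(1-x)^2\bigl[w^\top J(w)g-x\|v\|^2\langle g,v\rangle\bigr].
\]
The bracket is $\Gamma_j$, because $\|v\|^2=1+\|w\|^2$ and
$\langle g,v\rangle=-\Delta_j$.
\end{proof}

\subsection{Order of vanishing and recovery time}

Let $x(0)=\epsilon$ with $0<\epsilon<\theta<1$. Let $T_\theta\in(0,\infty]$ be
the first time at which $x=\theta$, and assume that the solution is defined and
interior on $[0,T_\theta)$. For $\alpha\geq0$, set
\[
 H_{1+\alpha}(\epsilon,b):=\int_\epsilon^b\frac{du}{u^{1+\alpha}(1-u)^2}.
\]

\begin{theorem}[Recovery-time scaling; {\cite[Theorem~5.2]{xu2026}}]
\label{thm:recovery}
Suppose that $cx^\alpha\leq\Gamma_j\leq c'x^\alpha$ on $[0,T_\theta)$, where
$0<c\leq c'$. Then
\[
 \frac{H_{1+\alpha}(\epsilon,\theta)}{c'}\leq T_\theta\leq
 \frac{H_{1+\alpha}(\epsilon,\theta)}{c}<\infty .
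\]
As $\epsilon\downarrow0$ with $\theta,\alpha,c,c'$ fixed,
$T_\theta=\Theta(\log(1/\epsilon))$ if $\alpha=0$, and
$T_\theta=\Theta(\epsilon^{-\alpha})$ if $\alpha>0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:normal}, $H_{1+\alpha}(\epsilon,x(t))$ has derivative
$\Gamma_j/x^\alpha\in[c,c']$ almost everywhere, so it lies in $[ct,c't]$ for
$t<T_\theta$. It also stays below $H_{1+\alpha}(\epsilon,\theta)$, so $T_\theta$
is finite. Letting $t\uparrow T_\theta$ gives both bounds. Finally,
$H_{1+\alpha}(\epsilon,\theta)$ is within a factor $(1-\theta)^{-2}$ of
$\int_\epsilon^\theta u^{-1-\alpha}\,du$, which has the stated orders.
\end{proof}

\subsection{Recovery with fixed experts}

Theorem~\ref{thm:recovery} requires $\Gamma_j>0$ along the whole path. For fixed
experts, Corollary~\ref{cor:rate} gives an upper bound that applies even if the
suppressed probability first decreases.

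\begin{corollary}[Recovery without a pathwise assumption]
\label{cor:fixed-recovery}
Suppose that $p^\ast_j>\theta$ for every $p^\ast\in\cP^\ast$. Fix a probability
vector $w^0$ with $w^0_j=0$ and all other entries positive, and solve
\eqref{eq:pflow} from $p(0)=\epsilon e_j+(1-\epsilon)w^0$. Then
$T_\theta=O(\epsilon^{-(n-1)})$ as $\epsilon\downarrow0$.
\end{corollary}

\begin{proof}
The minimum $h$ of $\cH$ on $\{p\in\Delta^{n-1}:p_j\leq\theta\}$ exceeds
$\cH^\ast$. Fix an interior $a$ with $\cH(a)<h$. The loss is at least $h$ before
$T_\theta$, so \eqref{eq:comparison} gives $T_\theta\leq\Phi(a)/(h-\cH(a))$. In
the formula for $\Phi(a)$, the sum is $O(1/\epsilon)$ and the product is
$O(\epsilon)$.
\end{proof}

\section{Discussion and conclusions}

Face selection follows from convexity and the three identities
\eqref{eq:identities}. No invariance principle, description of equilibria, or
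enumeration of supports is needed. Suboptimal boundary equilibria may delay an
interior trajectory, but they cannot capture it. The argument for convergence
of the loss, and Corollary~\ref{cor:rate}, apply unchanged to any convex loss
whose gradient is Lipschitz near the simplex.

We have not reproved the two theorems of \cite{xu2026} on trainable experts.
Their corollary on transient concentration \cite[Corollary~4.3]{xu2026} uses the
barrier only through face selection, so it too holds without that hypothesis.
We do not claim that the exponent $1/n$ in \eqref{eq:rate} is optimal, and
finding the best exponent is a natural next question.

\end{document}
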